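# The critical dimension in set-valued optimization with quota cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem $\min_C F(x)$, $x\in\mathbb R^n$, where $F=F_1\times\dots\times F_m$ and the functions $F_i:\mathbb R^n\rightsquigarrow\mathbb R^r$ have nonempty values. The cone $C$ is the nonconvex cone of vectors with at least $q$ nonnegative blocks, $m/2<q<m$. Each $F_i$ is perturbed by its own translation of the argument and its own linear term. Put
$$n^*=q\Big\lfloor \frac{mr-1}{m-q}\Big\rfloor-1 .$$
For $n\le n^*$ we construct convex piecewise linear data which have an isolated minimizer for all translations and all small linear terms. For $n>n^*$ and any delta-convex data (for instance convex, $C^2$ or piecewise linear vector functions), almost every perturbed problem has no local weak minimizer. We also bound the dimension for arbitrary data with closed graphs. For isolated minimizers this bound is again $n^*$ when $m-q$ divides $mr-1$. For majority rule with an odd number $m$ of voters one has $n^*=m$, while the classical threshold for smooth data is $1$.

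*Key words:* Set-valued optimization, Nonconvex cones, Isolated minimizers, First-order conditions, Majority rule.

*Math. Subject Classification:* 90C29, 49J52, 90C31, 91B12.

## 1 Introduction

Our subject is the problem

$$\min{}_C\, F(x),\quad x\in\mathbb R^n,\qquad F(x)=F_1(x)\times\dots\times F_m(x), \tag{1}$$

where each $F_i:\mathbb R^n\rightsquigarrow\mathbb R^r$ is a set-valued function (svf) with nonempty values. The cone is the *quota cone*

$$C=\{v\in(\mathbb R^r)^m \mid v_i\in\mathbb R^r_+ \text{ for at least } q \text{ indices } i\},\qquad m/2<q<m. \tag{2}$$

One may think of $m$ agents with $r$ criteria each. A solution is rejected when $q$ agents agree on an improvement. For $r=1$ and single-valued $F$, the weak minimizers are the local equilibria of voting with quota $q$.

Crespi, Ginchev and Rocca [4] gave first-order conditions, in terms of Dini derivatives, for weak minimizers (w-minimizers) and isolated minimizers (i-minimizers) of set-valued problems. They stress that their primal conditions survive for nonconvex cones, while the dual ones do not. This leaves a prior question. A cone like (2) admits cycles, so compactness does not produce minimizers. When does such a problem have minimizers other than by a coincidence in the data?

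To remove coincidences we give each agent a parameter $\theta_i=(t_i,A_i)$. It consists of a translation $t_i\in\mathbb R^n$ and a *tilt* $A_i\in\mathbb R^{r\times n}$. The perturbed problem is

$$\min{}_C\, F^\theta(x),\quad x\in\mathbb R^n,\qquad F^\theta(x)=\prod_{i=1}^m\big(F_i(x+t_i)+A_ix\big). \tag{3}$$

Translations and tilts are the usual perturbations in the generic theory of nonsmooth optimization, see [5]. They move the kinks of the data without smoothing them. Throughout the paper

$$\kappa=\frac{mr-1}{m-q},\qquad n^*=q\lfloor\kappa\rfloor-1 .$$

Section 2 fixes the concepts. In Section 3 we show that for $n\le n^*$ there are convex piecewise linear data for which (3) has an i-minimizer for all translations and all small tilts. Section 4 contains the main result: if $n>n^*$ and the $F_i$ are delta-convex, then (3) has no w-minimizer for almost every $\theta$. So $n^*$ is the exact threshold in this class, for every quota in (2). In Section 5 we assume only closed graphs. For almost every perturbation we exclude i-minimizers when $n>q\kappa-1$, and w-minimizers when $n>2(q\kappa-1)$. We also determine which closed monotone cones in $\mathbb R^m$ have a finite threshold. Section 6 compares the results with the smooth case.

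For smooth data and $r=1$ the question has a long history. Plott [14] found the symmetry that the gradients must have at a majority equilibrium. McKelvey and Schofield [11] and Banks [1] studied general quotas, and Saari [16] obtained the exact smooth threshold. Greenberg [9] showed that equilibria exist for all continuous convex preferences on a compact convex set of dimension $n$ exactly when $n<q/(m-q)$. Without differentiability, majority equilibria are topologically exceptional among continuous preferences [15], yet for city-block distances they can occur in every dimension [10]. We know of no earlier determination of the threshold for nonsmooth data.

## 2 Concepts of optimality and delta-convexity

All norms are Euclidean, and $|S|$ is the Lebesgue measure of $S$. We write $e$ for a vector of ones and $P$ for the orthogonal projection onto $e^\perp$. The letter $c$ denotes positive constants, which may change from line to line.

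A *coalition* is a subset $Q\subset\{1,\dots,m\}$ with $q$ elements. For $v\in(\mathbb R^r)^m$ let $\max_Q v$ be the largest of the $qr$ coordinates of the blocks $v_i$, $i\in Q$. Put $\omega(v)=\min_Q\max_Q v$. Then $-C=\{\omega\le0\}$ and $-\operatorname{int}C=\{\omega<0\}$. The oriented distance $D(v,S)=d(v,S)-d(v,S^c)$ satisfies

$$\omega(v)\le D(v,-C)\le\sqrt{qr}\,\omega(v)\qquad\text{whenever }\omega(v)\ge0. \tag{4}$$

We use the local notions of [4]. A pair $(x^0,y^0)$ with $y^0\in F(x^0)$ is a *w-minimizer* if $F(x)\cap(y^0-\operatorname{int}C)=\emptyset$ for all $x$ near $x^0$. It is an *i-minimizer* if $y^0$ is properly efficient in $F(x^0)$ and, for some $a>0$,
$$D(y-y^0,-C)\ge a\|x-x^0\|\quad\text{for all $x$ near $x^0$ and all } y\in F(x).$$
Proper efficiency is automatic for single-valued $F$, and our nonexistence proofs do not use it. Every i-minimizer is a w-minimizer.

With the Dini derivative $F'(x^0,y^0;u)=\operatorname{Limsup}_{\tau\to0^+}(F(x^0+\tau u)-y^0)/\tau$, the first-order conditions of [4] are

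$$F'(x^0,y^0;u)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }u, \tag{5}$$
$$F'(x^0,y^0;u)\cap(-C)=\emptyset\quad\text{for all }u\ne0. \tag{6}$$

For a locally Lipschitz vector function on $\mathbb R^n$, condition (5) is necessary for a w-minimizer and (6) is sufficient for an i-minimizer.

**Lemma 2.1** *Let $(x^0,y^0)$ be a w-minimizer of (3), and write $y^0_i=y_i+A_ix^0$. Then, with $a=0$,*

$$\max{}_Q\,(y_i'-y_i+A_iu)_{i}\ \ge\ a\|u\| \tag{7}$$

*for every coalition $Q$, all small $u$, and all $y_i'\in F_i(x^0+t_i+u)$, $i\in Q$. For an i-minimizer, (7) holds with some $a>0$.*

**Proof** Choose $y_i'\in F_i(x^0+t_i+u)$ arbitrarily for $i\notin Q$. Then apply the definitions and (4). $\square$

Associate with $F_i$ the scalar function
$$\varphi_i(z,y)=\inf_{y'\in F_i(z)}\ \max_{1\le j\le r}(y'-y)_j,\qquad (z,y)\in\mathbb R^n\times\mathbb R^r .$$
We call $F_i$ *delta-convex* if $\varphi_i$ is the difference of two finite convex functions.

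This class contains every vector function whose components are differences of convex functions. In particular it contains the convex, the $C^2$ and the continuous piecewise linear ones. It also contains every $\mathbb R^r_+$-convex svf with $F_i(0)+\mathbb R^r_+\ne\mathbb R^r$. Indeed, $\varphi_i$ is then convex, nowhere $+\infty$ and not identically $-\infty$, hence finite.

## 3 Isolated minimizers up to the critical dimension

The next lemma adapts Gale's construction of neighborly polytopes [8] to groups of vectors.

**Lemma 3.1** *Let $1\le n\le n^*$. There are integers $k_i\ge r$ and vectors $b_{ij}\in\mathbb R^n$, $1\le i\le m$, $1\le j\le k_i$, with the following properties.*

*(a) For every coalition $Q$, the origin is interior to $\operatorname{conv}\{b_{ij}\mid i\in Q,\ j\le k_i\}$.*

*(b) The vectors $b_{ij}-b_{ir}$, $1\le i\le m$, $r<j\le k_i$, are linearly independent.*

**Proof** Put $s=m-q$ and $k=\lfloor\kappa\rfloor$. Then $k\ge r$, and $k\ge2$ because $2s\le m-1$. Choose $r\le k_i\le k$ with
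$$K:=\sum_i k_i=\min(mk,\ mr+n).$$
Since $n\le qk-1$ and $sk\le mr-1$, we have $K-n\ge sk+1$.

Take a polynomial $p$ of degree at most $2s$ and polynomials $h_3,\dots,h_k$ of degree at most $s-1$. Assign to them the vector $\lambda\in\mathbb R^K$ with coordinates
$$\lambda_{i1}=p(2i),\qquad \lambda_{i2}=p(2i+1),\qquad \lambda_{ij}=p(2i)+h_j(i)\quad(j\ge3),$$
where only the indices $j\le k_i$ are kept. These vectors form a space of dimension at most $2s+1+(k-2)s=sk+1$. Enlarge it to a subspace $L$ of dimension $K-n$. Let $b_{ij}$ be the images of the unit vectors in $\mathbb R^K/L\cong\mathbb R^n$.

Fix a coalition $Q$. Its complement has $s$ elements. By polynomial interpolation, the coordinates $\lambda_{ij}$, $i\notin Q$, of a vector of $L$ can be prescribed arbitrarily. Hence the $b_{ij}$ with $i\in Q$ span $\mathbb R^n$. Now take $h_j=0$ and
$$p(\tau)=\prod_{i\notin Q}(\tau-2i)(\tau-2i-1).$$
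The corresponding $\lambda\in L$ vanishes for $i\notin Q$ and is strictly positive for $i\in Q$. So the spanning vectors satisfy a linear relation with positive coefficients, which gives (a).

Property (a) survives small changes of the $b_{ij}$. There are $K-mr\le n$ vectors in (b), so a small change makes them independent. $\square$

**Theorem 3.1 (Existence, i-minimizers)** *Let $1\le n\le n^*$. There are vector functions $F_i=f_i:\mathbb R^n\to\mathbb R^r$ with convex piecewise linear components, and a number $a>0$, with the following property. For all translations $t$ and all tilts with $\|A_i\|\le a$, there is a point $x^0$ such that*
$$D\big(F^\theta(x)-F^\theta(x^0),-C\big)\ge a\|x-x^0\|\quad\text{for all }x\in\mathbb R^n .$$
*In particular $x^0$ is an i-minimizer of (3) and satisfies (6).*

**Proof** With the vectors of Lemma 3.1 put
$$f_i(x)=\Big(\langle b_{i1},x\rangle,\dots,\langle b_{i,r-1},x\rangle,\ \max_{r\le j\le k_i}\langle b_{ij},x\rangle\Big),\qquad f=(f_1,\dots,f_m).$$
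By (a) there is $a>0$ with $\max_Q f(u)\ge2a\|u\|$ for all $Q$ and $u$. By (b), for every $t$ the system
$$\langle b_{ij}-b_{ir},\,x^0+t_i\rangle=0,\qquad 1\le i\le m,\quad r<j\le k_i,$$
has a solution $x^0$. All pieces of $f_i$ are then active at $x^0+t_i$, so
$$F^\theta(x^0+u)-F^\theta(x^0)=(f_i(u)+A_iu)_i .$$
The value of $\omega$ at this vector is at least $a\|u\|$. Now apply (4). $\square$

**Example 3.1** *Let $m=n=3$, $q=2$, $r=1$ and $f_i(x)=2|x_i|+x_{i+1}-x_{i+2}$, with indices modulo $3$. Then (3) has an i-minimizer for all translations and all small tilts.*

Indeed, $f_1(u)+f_2(u)\ge|u_1|+|u_2|$, and $f_2(u)=-f_1(u)=u_3$ when $u_1=u_2=0$. So $\max(f_1(u),f_2(u))>0$ for $u\ne0$, and likewise for the other two pairs. The three planes of kinks meet however they are translated.

**Remark 3.1** The functions in Theorem 3.1 may be unbounded below. If $t$ is confined to a bounded set, we can add $\varepsilon\|x\|^2$ to every component, with $\varepsilon>0$ small. Since $x^0$ can be chosen linear in $t$, this adds only a small tilt and a nonnegative term to the increments. The conclusion then holds, with a smaller $a$, for strongly convex data.

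## 4 Nonexistence under convexity type conditions

In this section $n>n^*$ and all $F_i$ are delta-convex. Each coalition yields a multiplier rule, but different coalitions may use different subgradients of the same function. Kinks may also occur at every scale. We therefore enclose the subdifferentials in ellipsoids and count the conditions on the tilts one scale at a time.

Put
$$E=\mathbb R^n\times e^\perp,\qquad \Lambda=\{(p,\lambda)\in\mathbb R^n\times\mathbb R^r\mid\langle\lambda,e\rangle=1\},\qquad \nu=n+m(r-1).$$
Let $\iota:E\to\Lambda$ be the isometry $\iota(p,\mu)=(p,\,e/r-\mu)$. Let $g_i$ be the restriction of $\varphi_i$ to $E$, so that
$$\varphi_i(z,y)=g_i(z,Py)-\langle y,e\rangle/r .$$
The symbol $\partial$ denotes the Clarke subdifferential.

For a tilt $A=(A_1,\dots,A_m)$, a coalition $Q$ and $\xi=(p_i,\lambda_i)_{i\in Q}\in(\mathbb R^{n+r})^Q$, put
$$M_A\,\xi=\sum_{i\in Q}(p_i+A_i^T\lambda_i).$$
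We say that $A$ is *balanced* on sets $\Delta_1,\dots,\Delta_m\subset\Lambda$ if for every coalition $Q$ there are $\xi_i\in\Delta_i$ and $\alpha_i\ge0$, $i\in Q$, with
$$\sum_{i\in Q}\alpha_i=1,\qquad M_A(\alpha_i\xi_i)_{i\in Q}=0 .$$

**Lemma 4.1** *Let $(x^0,y^0)$ be a w-minimizer of (3), with $y_i$ as in Lemma 2.1. Then $A$ is balanced on the sets $\iota\big(\partial g_i(x^0+t_i,Py_i)\big)$.*

**Proof** Consider the locally Lipschitz function
$$\psi_Q(u)=\max_{i\in Q}\varphi_i(x^0+t_i+u,\ y_i-A_iu).$$
By (7) it is nonnegative near $0$, and clearly $\psi_Q(0)\le0$. So $0\in\partial\psi_Q(0)$. The maximum rule and the chain rule of [3] give the claim. $\square$

The integer part in the formula for $n^*$ comes from the following lemma. We write $P_U$ for the orthogonal projection onto $U$.

**Lemma 4.2** *Let $d_1,\dots,d_m\ge0$ be integers. For every coalition $Q$ let $\lambda^Q\in(\mathbb R^r)^Q$ be nonzero, and let $U_Q\subset\mathbb R^n$ be a subspace with*

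$$\dim U_Q\ge n+1-\sum_{i\in Q}(d_i+1). \tag{8}$$

*Then the linear map*
$$T_{U,\lambda}(B)=\Big(P_{U_Q}\sum_{i\in Q}B_i^T\lambda_i^Q\Big)_Q,\qquad B\in(\mathbb R^{r\times n})^m,$$
*has rank at least $\nu+1-\sum_{i=1}^m d_i$.*

**Proof** Order the coordinates of $B$. Call a coordinate a *pivot* of a space of linear forms if it is the last coordinate occurring in some nonzero form of that space. The number of pivots equals the dimension. Let $c_i$ be the number of pivots of the row space of $T_{U,\lambda}$ that lie in the block $B_i$.

The $Q$-th component of $T_{U,\lambda}$ has rank $\dim U_Q$, because $\lambda^Q\neq0$. Its pivots lie in the blocks $i\in Q$ and are pivots of the whole row space. Hence $\sum_{i\in Q}c_i\ge\dim U_Q$. By (8), the integers $k_i=c_i+d_i+1$ satisfy
$$\sum_{i\in Q}k_i\ge n+1\quad\text{for every }Q .$$

Let $Q$ consist of the indices of the $q$ smallest $k_i$. Since $n+1>q\lfloor\kappa\rfloor$, the largest of these is at least $\lfloor\kappa\rfloor+1>\kappa$. So the remaining $m-q$ numbers have a sum greater than $(m-q)\kappa=mr-1$. Therefore $\sum_i k_i\ge n+1+mr$, that is, $\sum_i c_i\ge\nu+1-\sum_i d_i$. $\square$

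**Lemma 4.3** *Let $R\ge1$ and $0<\sigma<1$. Let $\Delta_i\subset\Lambda$ be ellipsoids with semi-axes $a_{ij}\ge\sigma$, $1\le j\le n+r-1$. Let $Z$ be the set of tilts with $\|A\|\le R$ which are balanced on the sets $\{\xi\in\Delta_i\mid\|\xi\|\le R\}$. Then*
$$|Z|\le c\,\sigma^{\nu+1}\prod_{i,j}\frac{a_{ij}}{\sigma},$$
*where $c$ depends only on $n,m,r,R$.*

**Proof** Put $N=mrn$. Let $1=\tau_0>\tau_1>\dots>\tau_L=\sigma$ consist of $1$, $\sigma$ and the semi-axes lying between them. Fix $l\ge1$ and write $\tau=\tau_l$. Let $d_i$ be the number of semi-axes of $\Delta_i$ greater than $\tau$, and put $\beta_l=\nu+1-\sum_i d_i$.

*Claim.* Every subset of $Z$ of diameter at most $\tau_{l-1}$ can be covered by $c(\tau_{l-1}/\tau)^{N-\beta_l}$ sets of diameter $\tau$.

This is clear if $\beta_l\le0$ or if $\tau\ge(2\sqrt{qr})^{-1}$, so assume that neither holds. Let $S_i\subset\mathbb R^{n+r}$ be spanned by the centre of $\Delta_i$ and the directions of its $d_i$ long axes. Then $\dim S_i\le d_i+1$, and $\Delta_i$ lies within distance $\tau$ of $S_i$. Put $S_Q=\prod_{i\in Q}S_i$.

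Let $A\in Z$ and let $Q$ be a coalition. Take $\xi=(\alpha_i\xi_i)_{i\in Q}$ with $M_A\xi=0$ from the definition of balance, and let $\lambda^Q$ be its $\lambda$-part. The coordinates of $\lambda^Q$ add up to $1$, whence

$$(qr)^{-1/2}\le\|\lambda^Q\|\le R. \tag{9}$$

The projection $\hat\xi$ of $\xi$ onto $S_Q$ satisfies $\|\xi-\hat\xi\|\le\tau$. Hence $\|\hat\xi\|\ge(2\sqrt{qr})^{-1}$ and $\|M_A\hat\xi\|\le c\tau$. Let $U_Q$ be the orthogonal complement in $\mathbb R^n$ of $M_A(S_Q\cap\hat\xi^\perp)$. It satisfies (8), and

$$\|P_{U_Q}M_A\eta\|\le c\tau\|\eta\|\quad\text{for all }\eta\in S_Q. \tag{10}$$

In this way we attach data $(U,\lambda)$ to every $A\in Z$.

Let $A'\in Z$ be a second tilt, with data $(U',\lambda')$. We have
$$\sum_{i\in Q}(A_i-A_i')^T\lambda_i^Q=(M_A-M_{A'})\xi=-M_{A'}\hat\xi-M_{A'}(\xi-\hat\xi).$$
Applying (10) to $A'$ we obtain

$$\|T_{U',\lambda}(A-A')\|\le c\tau. \tag{11}$$

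The data satisfying (8) and (9) form a compact product set, on which $T_{U,\lambda}$ is continuous. By Lemma 4.2 the $\beta_l$-th largest singular value of $T_{U,\lambda}$ is at least some $\delta>0$ on this set. Only finitely many vectors $(d_i)$ can occur, so $\delta$ depends only on $n,m,r,R$.

Divide the data into at most $c$ classes of small diameter, and choose a representative in each class. Let $T$ be the operator of the representative. We make the classes so small that $\|T_{U',\lambda}-T\|\le\delta/2$ whenever $(U,\lambda)$ and $(U',\lambda')$ belong to its class. Let $\Pi$ be the orthogonal projection onto the $\beta_l$ leading right singular directions of $T$.

If the data of $A$ and $A'$ lie in the same class, then (11) gives, for $B=A-A'$,
$$\delta\|\Pi B\|\le\|TB\|\le c\tau+\tfrac\delta2\|B\| .$$
Hence $\|B\|\le2\|(I-\Pi)B\|+c\tau$. The projection $I-\Pi$ has rank $N-\beta_l$. Covering the image of each class under $I-\Pi$ by cubes of side $\tau$ proves the claim.

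Now cover $Z$ by $c$ sets of diameter $1$ and apply the claim for $l=1,\dots,L$. The number $L$ is bounded in terms of $n,m,r$. We get
$$|Z|\le c\,\sigma^N\prod_{l=1}^L\Big(\frac{\tau_{l-1}}{\tau_l}\Big)^{N-\beta_l}
=c\prod_{l=1}^L\Big(\frac{\tau_l}{\tau_{l-1}}\Big)^{\beta_l}
=c\,\sigma^{\nu+1}\prod_{i,j}\frac{\min(a_{ij},1)}{\sigma}.\qquad\square$$

The next lemma supplies the ellipsoids. It plays the role of the cap covering of Ewald, Larman and Rogers [6]. We write $\|u\|_H=\langle Hu,u\rangle^{1/2}$ and use two published facts.

* A centred real log-concave random variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$. Consequently the logarithm of the Laplace transform of a log-concave function is self-concordant (Bubeck and Eldan [2]).
* If $\Phi$ is self-concordant and $\|u\|_{\nabla^2\Phi(\zeta)}\le1/4$, then $\frac12\nabla^2\Phi(\zeta)\preceq\nabla^2\Phi(\zeta+u)\preceq2\nabla^2\Phi(\zeta)$ (Nesterov and Nemirovskii [13, Theorem 2.1.1]).

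**Lemma 4.4** *Let $g:E\to\mathbb R$ be a difference of finite convex functions and let $R\ge1$. There is $c>0$ such that for every small $\rho>0$ there are a continuous map $\gamma:E\to E$ and a continuous field of symmetric matrices $H\succeq I$ with the following properties.*

*(a) $\int_{\|\zeta\|\le R+1}\det H(\zeta)\,d\zeta\le c$.*

*(b) If $\|\zeta^0\|\le R$ and $\|\zeta-\zeta^0\|_{H(\zeta^0)}\le\rho$, then $H(\zeta)\succeq\frac12H(\zeta^0)$ and*
$$\|\gamma^0-\gamma(\zeta)\|_{H(\zeta)^{-1}}\le c\rho\log(1/\rho)\quad\text{for all }\gamma^0\in\partial g(\zeta^0).$$

**Proof** Write $g=h^+-h^-$. After adding $\|\cdot\|^2/2$ to both terms, we may assume that $h^\pm$ are $1$-strongly convex. Put $\varepsilon=144\rho^2$. For $h=h^\pm$, with conjugate $h^*$, define
$$h_\varepsilon(\zeta)=\varepsilon\log\int_E\exp\frac{\langle\zeta,\eta\rangle-h^*(\eta)}{\varepsilon}\,d\eta .$$
Since $h$ is finite, $h^*$ grows superlinearly. Thus $h_\varepsilon$ is finite, smooth and convex, and $h_\varepsilon/\varepsilon$ is self-concordant.

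We have $h_\varepsilon(\zeta)-h(\zeta)=\varepsilon\log\int \exp(-\Gamma/\varepsilon)$, where
$$\Gamma(\eta)=h(\zeta)+h^*(\eta)-\langle\zeta,\eta\rangle\ge0 .$$
For $\|\zeta\|\le R+2$ we have $\Gamma(\eta)\ge\|\eta\|-c$, because $h$ is bounded on the ball of radius $R+3$. Strong convexity gives $\Gamma(\eta)\le\|\eta-\eta^0\|^2/2$ for $\eta^0\in\partial h(\zeta)$. The integral therefore lies between $(2\pi\varepsilon)^{\dim E/2}$ and $c$. Hence

$$|h_\varepsilon(\zeta)-h(\zeta)|\le c\rho^2\log(1/\rho)\quad\text{for }\|\zeta\|\le R+2. \tag{12}$$

Put
$$\gamma=\nabla h^+_\varepsilon-\nabla h^-_\varepsilon,\qquad H=I+\nabla^2h^+_\varepsilon+\nabla^2h^-_\varepsilon .$$
The map $\zeta\mapsto\zeta+\nabla h^+_\varepsilon(\zeta)+\nabla h^-_\varepsilon(\zeta)$ is injective and has Jacobian matrix $H$. By (12) and convexity it is bounded on $\{\|\zeta\|\le R+1\}$, uniformly in $\rho$. A change of variables gives (a).

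By the choice of $\varepsilon$, self-concordance gives
$$\tfrac12H(\zeta)\preceq H(\zeta+u)\preceq2H(\zeta)\quad\text{for all $\zeta$ and }\|u\|_{H(\zeta)}\le3\rho .$$
For $\zeta^0$ and $\zeta$ as in (b), this proves the first assertion. It also shows that $\|\zeta^0-\zeta\|_{H(\zeta)}\le2\rho$.

By Taylor's formula and (12), $h$ differs from the affine function $h_\varepsilon(\zeta)+\langle\nabla h_\varepsilon(\zeta),\cdot-\zeta\rangle$ by at most $c\rho^2\log(1/\rho)$ on the ellipsoid $\|\cdot-\zeta\|_{H(\zeta)}\le3\rho$. So for $\eta\in\partial h(\zeta^0)$ and $\|u\|_{H(\zeta)}\le\rho$,
$$\langle\eta,u\rangle\le h(\zeta^0+u)-h(\zeta^0)\le\langle\nabla h_\varepsilon(\zeta),u\rangle+c\rho^2\log(1/\rho).$$
Thus $\|\eta-\nabla h_\varepsilon(\zeta)\|_{H(\zeta)^{-1}}\le c\rho\log(1/\rho)$. Since $\partial g\subset\partial h^+-\partial h^-$, (b) follows. $\square$

**Theorem 4.1 (Nonexistence, w-minimizers)** *Let $F_1,\dots,F_m$ be delta-convex and $n>n^*$. Then for almost every $\theta$ problem (3) has no w-minimizer.*

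**Proof** For $v=(x,w_1,\dots,w_m)\in\mathbb R^n\times(e^\perp)^m\cong\mathbb R^\nu$ and a given $t$, write $\zeta_i=(x+t_i,w_i)$. Fix $R\ge1$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|\le R$ for which there is $v^0$ such that $\|\zeta^0_i\|\le R$ for all $i$ and $A$ is balanced on the sets $\iota(\partial g_i(\zeta_i^0))$. This set is compact. By Lemma 4.1 it is enough to show that $|\Theta|=0$.

Take $\gamma_i$ and $H_i$ from Lemma 4.4, and put $\sigma=c\rho\log(1/\rho)$ with the constant of that lemma. Consider the ellipsoids
$$\Delta_i(\zeta_i)=\iota\big\{\eta\ \big|\ \|\eta-\gamma_i(\zeta_i)\|_{H_i(\zeta_i)^{-1}}\le\sigma\big\}.$$
Their semi-axes are at least $\sigma$. Choose $R'\ge R$ bounding the sets $\iota(\partial g_i(\zeta))$, $\|\zeta\|\le R$. Let $Z(\zeta)$ be the set of Lemma 4.3 for these ellipsoids and the radius $R'$. Then

$$|Z(\zeta)|\le c\,\sigma^{\nu+1}\prod_i(\det H_i(\zeta_i))^{1/2}. \tag{13}$$

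Let $\theta\in\Theta$, with corresponding point $v^0$. Consider the ellipsoid
$$\mathcal E=\Big\{v\in\mathbb R^\nu\ \Big|\ \sum_i\|\zeta_i-\zeta_i^0\|^2_{H_i(\zeta^0_i)}\le\rho^2\Big\}.$$
Let $\pi_iv=(x,w_i)$ and $B_i=\pi_i^T(H_i(\zeta_i^0)-I)\pi_i\succeq0$. The matrix of the quadratic form defining $\mathcal E$ is at most $m(I+\sum_i B_i)$. For positive semidefinite matrices $\det(I+\sum_i B_i)\le\prod_i\det(I+B_i)$. Therefore
$$|\mathcal E|\ge c^{-1}\rho^\nu\prod_i(\det H_i(\zeta_i^0))^{-1/2}.$$

For $v\in\mathcal E$, Lemma 4.4(b) gives $A\in Z(\zeta)$ and $\det H_i(\zeta_i)\ge c^{-1}\det H_i(\zeta_i^0)$. Also $\|\zeta_i\|\le R+1$. Consequently every $\theta\in\Theta$ satisfies
$$1\le c\rho^{-\nu}\int_{\{v\,:\ \max_i\|\zeta_i\|\le R+1\}}\mathbf 1_{Z(\zeta)}(A)\prod_i(\det H_i(\zeta_i))^{1/2}\,dv .$$

Integrate this inequality over $\Theta$. On the right, integrate first in $A$, using (13). Next, for fixed $x$, integrate in the variables $(t_i,w_i)$, using Lemma 4.4(a). Finally, $x$ ranges over a ball of radius $2R+1$. We obtain
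$$|\Theta|\le c\rho^{-\nu}\sigma^{\nu+1}\le c\rho\,\big(\log(1/\rho)\big)^{\nu+1}.$$
Letting $\rho\to0$ completes the proof. $\square$

**Remark 4.1** Suppose that $F$ is single-valued and its components are differences of convex functions. Then condition (5) already gives $\psi_Q'(0;u)\ge0$ for all $u$, and so $0\in\partial\psi_Q(0)$. This is all that Lemma 4.1 uses. Hence for $n>n^*$ and almost every $\theta$, no point satisfies (5). In view of Theorem 3.1, the necessary condition (5) and the sufficient condition (6) have the same critical dimension in this class.

Both kinds of perturbation are needed in Theorem 4.1.

**Example 4.1** *Let $r=1$ and let $n$ be arbitrary. If $F_i(x)=\|x\|$ for all $i$ and $t=0$, then $0$ is an i-minimizer for all small tilts. If $m=3$, $q=2$, $F_i(x)=\sum_j|x_j|$ and $A=0$, then (3) has a w-minimizer for all translations.*

In the second case take the coordinatewise median of $-t_1,-t_2,-t_3$. It minimizes the sum of any two of the three objectives, so no two of them can be decreased together.

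## 5 Closed graphs and general cones

We now drop all convexity and Lipschitz assumptions. Let $G\subset\mathbb R^n\times\mathbb R^\ell$ be compact, $A\in\mathbb R^{\ell\times n}$ and $a\ge0$. Denote by $W_a(G,A)$ the set of $x$ for which there is $y$ with $(x,y)\in G$ and
$$\max_j\big(y'-y+A(x'-x)\big)_j\ge a\|x'-x\|\quad\text{for all }(x',y')\in G .$$
Let $V_a(G,A,\rho)$ be the measure of the $\rho$-neighbourhood of $W_a(G,A)$.

**Lemma 5.1** *Let $G$ lie in the ball of radius $R$ about the origin and let $0<\rho<1$. The following hold with $c$ independent of $G$ and $\rho$.*

*(a) If $a>0$ and $\|A\|\le R$, then $V_a(G,A,\rho)\le c\rho^{\,n-(\ell-1)}$.*

*(b) $\int_{\|A\|\le R}V_0(G,A,\rho)\,dA\le c\rho^{\,n-2(\ell-1)}$.*

**Proof** (a) Let $x,x'\in W_a(G,A)$, with corresponding $y,y'$, and put $v=(y'+Ax')-(y+Ax)$. Both $\max_jv_j$ and $-\min_jv_j$ are at least $a\|x'-x\|$. Hence $a\|x'-x\|\le\|Pv\|$. So $W_a(G,A)$ is the image of a bounded subset of $e^\perp$ under a $(1/a)$-Lipschitz map. It can therefore be covered by $c\rho^{-(\ell-1)}$ balls of radius $\rho$.

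(b) Write $A=A^0+eb^T$ with $e^TA^0=0$. Fix $A^0$ and absorb it into $G$ by the substitution $y\mapsto y+A^0x$. It is enough to estimate the integral over a bounded set of $b$.

Let $x\in W_0(G,eb^T)$, with corresponding $y$. For $w=Py$, the pair $(x,y)$ minimizes over $G$ the function
$$(x',y')\mapsto\max_j(y'-w)_j+\langle b,x'\rangle .$$
Replace $w$ by the nearest point of a $\rho^2$-net in a ball of $e^\perp$. The net has at most $c\rho^{-2(\ell-1)}$ points, and $(x,y)$ becomes a minimizer up to $2\rho^2$.

Fix a point of the net, and let $\Gamma$ be the set of pairs $(b,x)$ obtained with it. For two such pairs, adding the two inequalities gives $\langle b-b',x-x'\rangle\le4\rho^2$. As in Minty's parametrization [12], it follows that
$$\|x-x'\|^2+\|b-b'\|^2\le\|(x-b)-(x'-b')\|^2+8\rho^2 .$$
Thus $\Gamma\subset\mathbb R^{2n}$ is covered by $c\rho^{-n}$ sets of diameter $3\rho$. Its $\rho$-neighbourhood has measure at most $c\rho^n$. Summing over the net gives (b). $\square$

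We use the following case of Finner's inequality [7]. Let $\theta_1,\dots,\theta_m$ be independent. Let $\mathcal Q$ be a family of index sets such that each index belongs to exactly $q$ of them. If each event $\mathcal A_Q$ depends only on $(\theta_i)_{i\in Q}$, then

$$\mathbb P\Big(\bigcap_{Q\in\mathcal Q}\mathcal A_Q\Big)\le\prod_{Q\in\mathcal Q}\mathbb P(\mathcal A_Q)^{1/q}. \tag{14}$$

**Theorem 5.1 (Nonexistence, closed graphs)** *Let $F_1,\dots,F_m$ have nonempty values and closed graphs.*

*(a) If $n>q\kappa-1$, then for every $A$ and almost every $t$ problem (3) has no i-minimizer.*

*(b) If $n>2(q\kappa-1)$, then for almost every $\theta$ problem (3) has no w-minimizer.*

*If $m-q$ divides $mr-1$, the bound in (a) equals $n^*$ and cannot be improved.*

**Proof** Put $\ell=qr$. Let $d=\ell-1$ in case (a) and $d=2(\ell-1)$ in case (b). Since $q\kappa-1=m(\ell-1)/(m-q)$, the hypothesis says in both cases that $(n-d)m/q>n$.

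Given a minimizer, choose small closed balls with rational centres and radii containing the points $x^0+t_i$. Choose also an integer bounding the $\|y_i\|$. Restricting the graphs of the $F_i$ accordingly gives compact sets $G_i$. Put
$$G_Q(t)=\{(x,(y_i)_{i\in Q})\mid (x+t_i,y_i)\in G_i,\ i\in Q\},\qquad W_Q(\theta)=W_a\big(G_Q(t),(A_i)_{i\in Q}\big).$$
By Lemma 2.1, $x^0\in W_Q(\theta)$ for all $Q$, with a rational $a>0$ in case (a) and with $a=0$ in case (b). There are countably many choices of $(G_i)$ and $a$, so we fix one.

Let the $t_i$, and in case (b) also the $A_i$, be independent and uniform in balls of radius $R$. It suffices to prove that $\bigcap_QW_Q(\theta)$ is almost surely empty. The events below are projections of Borel sets, hence measurable.

Adding the same vector $u$ to all $t_i$ shifts $W_Q$ by $-u$. We average over $\|u\|\le1$ and apply Lemma 5.1, letting the $t_i$ range over balls of radius $R+1$. This gives
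$$\mathbb P\big(d(x,W_Q(\theta))\le\rho\big)\le c\rho^{\,n-d}\quad\text{for every }x\in\mathbb R^n .$$

Apply (14) to the $m$ cyclic intervals of length $q$. The probability that $\bigcap_QW_Q(\theta)$ meets a given ball of radius $\rho$ is then at most $c\rho^{(n-d)m/q}$. All the sets $W_Q(\theta)$ lie in a fixed bounded set, which is covered by $c\rho^{-n}$ such balls. So the intersection is nonempty with probability at most $c\rho^{(n-d)m/q-n}$, and this tends to $0$ with $\rho$.

The last assertion follows from Theorem 3.1. $\square$

Quota cones also decide which monotone cones have a finite critical dimension. Let $e^1,\dots,e^m$ be the unit vectors of $\mathbb R^m$.

**Theorem 5.2 (Monotone cones)** *Let $r=1$ and $m\ge3$. Replace (2) by any closed cone $C\subsetneq\mathbb R^m$, not necessarily convex, with $C+\mathbb R^m_+\subset C$.*

*(a) Suppose that $-e^i\notin C$ for some $i$. Then in every dimension there are convex Lipschitz data for which (3) has an i-minimizer for all translations and all small tilts.*

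*(b) Suppose that $-e^i\in C$ for all $i$, and let $n>m(m-2)$. Then for almost every $\theta$, problem (3) has no w-minimizer if the data are delta-convex, and no i-minimizer if they have closed graphs. Among such cones the bound $m(m-2)$ is attained.*

**Proof** (a) Take $F_i(x)=\|x\|$ and $F_j=0$ for $j\ne i$. At $x^0=-t_i$ the increment of $F^\theta$ is $\|u\|e^i+Au$. Its distance from $-C$ is at least $(d(e^i,-C)-\|A\|)\|u\|$.

(b) The cone $C$ contains $-\tau e^i+\mathbb R^m_+$ for all $i$ and all $\tau\ge0$. So it contains the quota cone with $q=m-1$, and its minimizers satisfy (7) for that quota. Here $\kappa=m-1$ and $n^*=q\kappa-1=m(m-2)$. The proofs of Theorems 4.1 and 5.1 use minimality only through (7), so their conclusions hold. Theorem 3.1 shows that the quota cone attains the bound. $\square$

## 6 Final remarks

For $r=1$ and smooth data, the closest earlier result is that of Saari [16]. He showed that equilibria which persist under small smooth perturbations exist exactly when
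$$n\le 2q-m+\max\Big\{0,\ \frac{4q-3m-1}{2(m-q)}\Big\}.$$
The table compares this with Theorems 3.1 and 4.1.

| Rule ($r=1$) | Smooth data | Convex or delta-convex data |
|---|---|---|
| Majority, $m$ odd | $1$ | $m$ |
| Majority, $m\ge6$ even | $2$ | $m+1$ |
| All but one, $q=m-1$ | less than $3m/2$ | $m(m-2)$ |

Thus the restriction of stable majority equilibria to one or two dimensions depends on smoothness. With kinks, the admissible dimension grows with the number of voters, and the largest dimension is reached by isolated minimizers in the sense of [4]. The city-block equilibria of Humphreys and Laver [10] exist in arbitrarily high dimension, but Theorem 4.1 shows that above $n^*$ they disappear for almost every translation and tilt.

The stability in Theorem 3.1 refers to the perturbations (3). It is not stability under all uniformly small perturbations, since those can smooth the data.

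Two questions remain open for data which merely have closed graphs. We do not know whether the factor $2$ in Theorem 5.1(b) is needed. When $\kappa$ is not an integer, we also do not know whether the bound $q\kappa-1$ in Theorem 5.1(a) can be lowered to $n^*$.
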